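# Facility Location with Arbitrary Cardinality Costs: An Approximation Scheme for Few Facilities and the Size of the Cardinality Polytope

Claude

*Autonomous unpublished manuscript*

The cardinality induced formulation of single-source facility location can charge each facility an arbitrary function of the number of jobs it serves. This paper studies how the difficulty of that model depends on the number of facilities. Suppose there are n jobs, and r facilities have non-convex cardinality costs. We give a deterministic (1+ε)-approximation algorithm whose running time is (r/ε)^{O(r)} times a polynomial of fixed degree. It violates no cardinality restriction and loses nothing on the r non-convex costs. Assignment costs must be non-negative and independent of the cardinality, but need not be metric.

The algorithm rests on a covering theorem for non-negative M-convex functions. This theorem also gives exact fixed-parameter minimization of any separable function over the integer points of a base polytope, when numbers are written in unary.

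Two lower bounds complement the algorithm. Under the Exponential Time Hypothesis, the exponent of 1/ε must grow linearly with the number of facilities, even for metric costs. Unconditionally, for every sufficiently large fixed number m of facilities, the smallest linear and semidefinite extended formulations of the cardinality polytope have size n^{Θ(m)}.

**Keywords:** Integer Programming, Facility Location, Extended Formulations, M-Convex Functions, Parameterized Approximation.

## 1. Introduction

Let M be a set of m facilities and N a set of n jobs. Each job must be assigned to one facility. Assigning j to i costs $c_{ij}$, and a facility i that receives exactly k jobs costs $f_i(k)$. We call k its *load* or *cardinality*. Costs are non-negative integers or ∞, and each $f_i$ is given as a table. Fixed charges, capacities, minimum loads, batch sizes and parity requirements are all special cases.

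Let $y_{ik}=1$ if facility i has load k, and let $z_{ijk}=1$ if in addition it serves j. The problem is:

**(P)**

$$\text{Minimize}\quad \sum_{i\in M}\sum_{j\in N}\sum_{k=1}^n c_{ij}z_{ijk}+\sum_{i\in M}\sum_{k=0}^n f_i(k)y_{ik}$$

over binary z and y, subject to

$$\sum_{i\in M}\sum_{k=1}^n z_{ijk}=1\qquad \forall j\in N, \tag{1}$$

$$z_{ijk}\le y_{ik}\qquad \forall i\in M,\ j\in N,\ 1\le k\le n, \tag{2}$$

$$\sum_{j\in N}z_{ijk}=k\,y_{ik}\qquad \forall i\in M,\ 1\le k\le n, \tag{3}$$

$$\sum_{k=0}^n y_{ik}=1\qquad \forall i\in M. \tag{4}$$

Apart from the slack variables $y_{i0}$, these are the integer solutions of Murthy's formulation [21]. Their convex hull, the *cardinality polytope*, is denoted $H_{m,n}$.

**Example 1.** Take two sites at distance 1, each with three jobs and two facilities. Each facility allows the loads 0 and 2 at no cost, and forbids all others. Setting $y_{i2}=3/4$, and $z_{ij2}=1/2$ within each site, satisfies (1)–(4) at cost 0. Every integer solution sends a job between the sites. Thus the LP relaxation has an unbounded gap with only four facilities.

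Once the loads are fixed, (P) is a transportation problem, so enumeration solves it in time $n^{O(m)}$. Rounding the loads does not shorten the enumeration, since changing a load by one can make its cost infinite. We ask when the number of facilities can be removed from the exponent of n.

### 1.1 Literature Review

Gouveia and Saldanha-da-Gama [10] indexed location variables by cardinality. Di Francesco et al. [6] did the same for assignment variables, and derived inequalities on two facilities. Murthy [21] extended these to any number of facilities, proposed the result as a complete description of $H_{m,n}$, and left separation open. Nothing below relies on that proposed description.

For metric assignment costs, constant approximation factors are known for several shapes of $f_i$. These include non-decreasing costs [18], capacities by LP rounding [1], lower bounds [17] and parity constraints [14]. For arbitrary $f_i$, tree embedding [8] followed by dynamic programming gives a logarithmic factor. Dai and Li [5] review the related capacitated k-median problem.

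When every cost is 0 or ∞, (P) is a bipartite general factor problem. Cornuéjols [3] gave a polynomial algorithm for the case in which no set of allowed loads skips two consecutive values. Gutin et al. [13] showed that the feasibility of (P) is fixed-parameter tractable in m. They enumerate forests on facilities and job types, and their dependence on m is doubly exponential.

With assignment costs, Tuy et al. [23] solve the concave case in polynomial time for a fixed number of nonlinear terms. The approximation schemes of Mittal and Schulz [19] for low-rank objectives require monotonicity and bounded growth. We know of no earlier fixed-parameter approximation scheme for (P).

Several ideas used below have precedents. Dynamic programming on a forest comes from [13]. Eisenbrand et al. [7] cover a cube by parallelepipeds whose sizes shrink geometrically towards the boundary, and our covering is similar in spirit. The grouping of a colouring instance in Section 4.2 follows Cygan et al. [4]. Ganian et al. [9] prove parameterized hardness for group activity selection, in which the acceptability of an assignment depends on the cardinality.

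### 1.2 Contributions of this Paper

The principal result is Theorem 2.1. It concerns a non-negative M-convex function g on p coordinates, such as the least assignment cost of a load vector. We cover the domain of g by $(p/\varepsilon)^{O(p)}$ times polynomially many *tree boxes*. Each point a lies in a box on which $g\le(1+\varepsilon)g(a)$. Any separable function can be minimized exactly over a tree box. Since every load vector is covered, no load is ever rounded.

Section 3 derives three consequences:

- an approximation scheme for (P) whose parameter counts only the non-convex facilities;
- exact separable minimization over integral base polytopes, which for the feasibility of (P) reduces the dependence on m to $m^{O(m)}$;
- an extended formulation of fixed-parameter size and gap at most 1+ε, which depends on c but not on f.

Section 4 shows that, under the Exponential Time Hypothesis, exact optimization requires time $n^{\Omega(m)}$ and the linear exponent of 1/ε is necessary. It also determines the extension complexity of $H_{m,n}$, for large fixed m, up to a constant factor in the exponent.

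## 2.0 Covering Load Vectors by Tree Boxes

Let W be a set with $p\ge2$ elements. We write $\chi_S$ for the indicator vector of $S\subseteq W$, $x(S)=\sum_{i\in S}x_i$, and $e_{ij}=\chi_{\{i\}}-\chi_{\{j\}}$. The domain of a function g, written dom g, is the set on which it is finite.

**Definition 2.1** A function g on $\mathbb Z^W$ is *M-convex* if, for all $x,x'\in\operatorname{dom}g$ and every i with $x_i>x'_i$, there is a j with $x_j<x'_j$ such that

$$g(x-e_{ij})+g(x'+e_{ij})\le g(x)+g(x'). \tag{5}$$

Throughout Sections 2 and 3, g is M-convex, its finite values are integers in $[0,G]$ with $G\ge1$, and $\operatorname{dom}g\subseteq\{0,\dots,n\}^W$. It is given by an evaluation oracle and one point of its domain. We put $\ell=\lfloor\log_2n\rfloor+1$ and assume that $1/\varepsilon$ is a positive integer.

We use four standard facts; see Murota [20, Chapters 6, 9 and 10].

- **(F1)** The sum $x(W)$ has a constant value σ on dom g.
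- **(F2)** The convex envelope $\bar g$ of g agrees with g at all integer points.
- **(F3)** For rational π, a minimizer of $g(x)-\pi\cdot x$ can be found with a number of evaluations polynomial in p and n. We call such a point *π-optimal*.
- **(F4)** Consider integer flows in a network with convex arc costs and fixed supplies outside W. The least cost is an M-convex function of the net inflows at W, provided it is finite somewhere and never −∞.

**Definition 2.2** Let T be a rooted spanning tree on W. For an edge e joining a child i to its parent j, let $S_e$ consist of i and its descendants. A *tree box* is a set

$$B=\{x\in\mathbb Z^W:\ x(W)=\sigma,\ \ |x(S_e)-\mu_e|\le\rho_e\ \ \forall e\in T\},$$

where the *centres* $\mu_e$ and *radii* $\rho_e\ge0$ are integers.

Every vector w with $w(W)=0$ satisfies

$$w=\sum_{e=ij\in T}w(S_e)\,e_{ij}. \tag{6}$$

Hence B consists of the integer points of a parallelepiped with at most $2^{p-1}$ corners, all integral. By (F2), the maximum of g over B is attained at a corner.

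### 2.1 Two consequences of the exchange property

**Lemma 2.1** Let $\mathcal S$ be a chain of subsets of W. Let $\pi=\sum_{S\in\mathcal S}\gamma_S\chi_S$ and $\pi'=\sum_{S\in\mathcal S}\gamma'_S\chi_S$, where $\gamma'_S\le\gamma_S$ for all S. For every π-optimal v there is a π′-optimal v′ with $v'(S)\le v(S)$ for all $S\in\mathcal S$.

**Proof:** It suffices to lower one coefficient at a time. So let $\pi'=\pi-\beta\chi_U$ with $U\in\mathcal S$ and $\beta>0$. Choose a π′-optimal v′ nearest to v in the 1-norm. We claim that $v'\le v$ on U and $v'\ge v$ outside U.

Otherwise, apply (5) at an offending coordinate, taking the two points in the appropriate order. This gives i and j with $v'_i>v_i$, $v'_j<v_j$ and $\chi_U(i)\ge\chi_U(j)$, such that

$$g(v'-e_{ij})+g(v+e_{ij})\le g(v')+g(v).$$

Under this exchange, the sum of the π′-objective at v′ and the π-objective at v changes by at most $-\beta(\chi_U(i)-\chi_U(j))\le0$. Both new points are therefore optimal. But $v'-e_{ij}$ is nearer to v, a contradiction.

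The claim gives $v'(S)\le v(S)$ directly when $S\subseteq U$. When $S\supseteq U$, take complements and use (F1). □

The next lemma splits a difference of two vectors into transfers between pairs of coordinates. A fraction of each transfer can be made on its own at bounded cost.

**Lemma 2.2** For $a,v\in\operatorname{dom}g$ there are numbers $s_{ij}\ge0$ with $v-a=\sum_{i\ne j}s_{ij}e_{ij}$ and

$$\bar g\Big(a+\frac{s_{ij}}{2\ell}e_{ij}\Big)\le g(v)+(p\ell+1)g(a)\qquad\forall i\ne j. \tag{7}$$

**Proof:** We first define a *halving step* on a pair $(x,x')$ at a coordinate i with $x_i-x'_i=d>0$. Apply (5) at i a total of $\lceil d/2\rceil$ times, each time to the pair just produced. This is possible because the difference at i falls by 2 each time. The result is a vector $w=\sum_{j\ne i}t_je_{ij}$ with

$$g(x-w)+g(x'+w)\le g(x)+g(x'),\qquad \sum_jt_j=\lceil d/2\rceil,\qquad 0\le t_j\le\max\{x'_j-x_j,0\}.$$

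Start from $x=v$. While $x\ne a$, choose i with $x_i>a_i$, make a halving step on $(x,a)$ at i, and replace x by $x-w$. The excess at i falls from d to $\lfloor d/2\rfloor$, and no other positive excess is created or increased. So each i is chosen at most ℓ times. Each step raises $g(x)$ by at most $g(a)$. Consequently, the vector w of every step satisfies

$$g(a+w)\le g(v)+p\ell\,g(a).$$

Take such a step and a j with $t_j>0$. In a halving step on $(a,a+w)$ at j, the only possible partner coordinate is i. Therefore

$$g(a+\lceil t_j/2\rceil e_{ij})\le g(v)+(p\ell+1)g(a).$$

By convexity, the same bound holds for $\bar g(a+\theta e_{ij})$ whenever $0\le\theta\le t_j/2$.

Let $s_{ij}$ be the sum of $t_j$ over the steps of the main loop made at i. There are at most ℓ of them, so $s_{ij}/(2\ell)$ is at most the largest $t_j/2$. This proves (7). □

### 2.2 A short list of load vectors

Fix a number $C>0$, and put

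$$\tau=\frac{C}{4p^2n},\qquad L=\lfloor\log_2(4p^2n)\rfloor+1,\qquad J=p(L+2).$$

Then $\tau2^L>C$. For $u\in\mathbb R^W$ and $\emptyset\ne S\subsetneq W$, let

$$d_S(u)=\min_{i\in S}u_i-\max_{j\notin S}u_j.$$

The sets with $d_S(u)>0$ form a chain. To each grid point $u\in\{0,\dots,J\}^W$ we attach the price vector

$$\pi(u)=\sum_{S:\ d_S(u)\ge1}\tau\,2^{d_S(u)}\chi_S,$$

and we fix one $\pi(u)$-optimal point $v(u)$.

Give $[0,J]^W$ the standard triangulation [15], which divides each unit cube into $p!$ simplices. There are $J^pp!$ simplices in total. The vertices $u^0,\dots,u^p$ of each can be numbered so that every $u^t-u^0$ is a 0-1 vector.

**Proposition 2.1** Let a be an integer point with $g(a)\le C$. There are a simplex $u^0,\dots,u^p$ and convex weights $\lambda_0,\dots,\lambda_p$ such that the points $v^t=v(u^t)$ satisfy

$$a=\sum_t\lambda_tv^t,\qquad\sum_t\lambda_tg(v^t)\le5C. \tag{8}$$

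**Proof:** We first note that every grid point u satisfies

$$d_S(u)\ge L\ \Longrightarrow\ v(u)(S)\ge a(S). \tag{9}$$

Indeed, the coefficient γ of $\chi_S$ in $\pi(u)$ then exceeds C. Lemma 2.1 gives a $\gamma\chi_S$-optimal v′ with $v'(S)\le v(u)(S)$. Optimality implies $\gamma(a(S)-v'(S))\le g(a)-g(v')\le C$. Since $a(S)-v'(S)$ is an integer, it is at most 0.

*Finding the simplex.* Extend $u\mapsto v(u)$ affinely over each simplex, obtaining a continuous map F. Consider the map that sends u to $u+a-F(u)$ and then truncates each coordinate to $[0,J]$. By Brouwer's theorem it has a fixed point u. Put $w=a-F(u)$. Then $w_i>0$ implies $u_i=J$, and $w_i<0$ implies $u_i=0$.

Suppose $w\ne0$. Since $w(W)=0$, both signs occur. Cut the sorted coordinates of u at their largest gap, and let S be the upper part. Then $d_S(u)\ge L+2$. The set S contains every positive coordinate of w and no negative one, so $w(S)>0$. However, every vertex of a simplex containing u has $d_S\ge L$, so (9) gives $w(S)\le0$.

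Hence $F(u)=a$. The barycentric coordinates of u give the first part of (8).

*Bounding the cost.* Define

$$\pi'=\sum_{S:\ d_S(u^0)\ge2}\tau\,2^{d_S(u^0)-1}\chi_S,\qquad h(x)=\pi'\cdot x+\min_{x'}\{g(x')-\pi'\cdot x'\}.$$

The function h is affine, and $h\le g$.

Fix t. For every S we have $|d_S(u^t)-d_S(u^0)|\le1$. Thus each set occurring in π′ also occurs in $\pi(u^t)$, with a coefficient between one and four times as large. Every other set occurring in $\pi(u^t)$ has coefficient at most 4τ.

By Lemma 2.1 there is a π′-optimal v′ with $0\le v^t(S)-v'(S)\le pn$ for all sets S occurring in $\pi(u^t)$. There are fewer than p such sets. Therefore

$$g(v^t)-g(v')\le\pi(u^t)\cdot(v^t-v')\le4\pi'\cdot(v^t-v')+4\tau p^2n=4\big(h(v^t)-g(v')\big)+C.$$

Since $g(v')\ge0$, this gives $g(v^t)\le4h(v^t)+C$. Averaging over t yields

$$\sum_t\lambda_tg(v^t)\le4h(a)+C\le5C.\qquad\square$$

### 2.3 The covering theorem

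We next find a tree along whose edges a can be moved in both directions. The available movement will be large enough to absorb small relative errors in the weights $\lambda_t$.

**Proposition 2.2** Suppose that $g(a)\le C$ and (8) holds. There are a rooted spanning tree T on W and numbers $\kappa_e\ge0$ such that every $e=ij\in T$ satisfies

$$\sum_t\lambda_t\,|v^t(S_e)-a(S_e)|\le\frac{p^2\kappa_e}{2}, \tag{10}$$

$$\bar g\Big(a\pm\frac{\kappa_e}{2\ell p^3}e_{ij}\Big)\le4p\ell C. \tag{11}$$

**Proof:** Apply Lemma 2.2 to a and each $v^t$, obtaining numbers $s^t_{ij}$. Put $\varphi_{ij}=\sum_t\lambda_ts^t_{ij}$. By (8), $\sum_{i\ne j}\varphi_{ij}e_{ij}=0$, so φ is a circulation on W.

The set $K=\{w:\bar g(a+w)\le4p\ell C\}$ is convex and contains 0. Averaging (7) gives

$$\bar g\Big(a+\frac{\varphi_{ij}}{2\ell}e_{ij}\Big)\le(p\ell+6)C\le4p\ell C.$$

Hence $\varphi_{ij}e_{ij}/(2\ell)\in K$ for all $i\ne j$.

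Suppose $\varphi_{ij}>0$. There is a directed path from j to i whose arcs all carry at least $\varphi_{ij}/p^2$. Otherwise, the set reachable from j along such arcs would receive at least $\varphi_{ij}$ and send out less.

The vectors $e_{i'j'}$ of the arcs on this path sum to $-e_{ij}$. Each of them, multiplied by $\varphi_{ij}/(2\ell p^2)$, lies in K. Giving each of these points weight $1/p$, and the origin the remaining weight, shows that $-\varphi_{ij}e_{ij}/(2\ell p^3)\in K$. Thus (11) holds for every pair, with $\kappa_{ij}=\max\{\varphi_{ij},\varphi_{ji}\}$.

Let T be a maximum spanning tree for κ, rooted arbitrarily. Every pair separated by $S_e$ has weight at most $\kappa_e$. The left side of (10) is at most the sum of $\varphi_{ij}$ over the ordered pairs separated by $S_e$. There are at most $p^2/2$ such pairs. □

**Theorem 2.1** There is a family of at most $(p/\varepsilon)^{O(p)}n^2\log(2G)$ tree boxes, all contained in dom g, such that every $a\in\operatorname{dom}g$ lies in a member B with

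$$g(x)\le(1+\varepsilon)g(a)\qquad\forall x\in B. \tag{12}$$

The family can be constructed deterministically with $(p/\varepsilon)^{O(p)}\operatorname{poly}(n,\log G)$ operations and evaluations of g.

**Proof:** Put

$$\delta=\frac{\varepsilon}{192\,\ell^2p^7},\qquad\eta=\frac1{8p(p+1)n}.$$

Let Λ consist of 0 and those numbers $\eta,\ \eta(1+\delta),\ \eta(1+\delta)^2,\dots$ that are at most 1. Enumerate all combinations of:

I) a power of two C in $[1,2G]$;

II) a simplex of Section 2.2, with its points $v^0,\dots,v^p$ for this C;

III) weights $\lambda'_0,\dots,\lambda'_p\in\Lambda$, not all zero;

IV) a rooted spanning tree T, and radii $\rho_e$ that are each 0 or a power of two in $[1,2pn]$.

For each combination, put $\hat x=\sum_t\lambda'_tv^t/\sum_t\lambda'_t$, and let $\mu_e$ be an integer nearest to $\hat x(S_e)$. Keep the resulting box if g is finite at all its corners.

*Counting.* Both J and $|\Lambda|$ are polynomial in $p\ell/\varepsilon$. So each C contributes $(p\ell/\varepsilon)^{O(p)}$ boxes. The inequality $\ell^k\le k^k\exp(\ell)$ shows that $\ell^{O(p)}\le p^{O(p)}n^2$. This proves the size bound, and the time bound follows from (F3).

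*A box containing a.* Fix $a\in\operatorname{dom}g$. Let C be the least power of two that is at least $\max\{g(a),1\}$. Take the simplex and weights of Proposition 2.1, and the tree of Proposition 2.2. Round each $\lambda_t$ down to the nearest $\lambda'_t\in\Lambda$. Then

$$0\le\lambda_t-\lambda'_t\le\delta\lambda_t+\eta,\qquad\sum_t\lambda'_t\ge\tfrac12.$$

Since $\sum_t\lambda_t(v^t-a)=0$, inequality (10) gives

$$|\hat x(S_e)-a(S_e)|\le2\sum_t(\delta\lambda_t+\eta)\,|v^t(S_e)-a(S_e)|\le\delta p^2\kappa_e+\tfrac14.$$

The integer $\Delta_e=|\mu_e-a(S_e)|$ is therefore at most $\delta p^2\kappa_e+3/4$. Since it is either 0 or at least 1, it follows that

$$\Delta_e\le4\delta p^2\kappa_e.$$

Choose $\rho_e=0$ if $\Delta_e=0$. Otherwise choose the power of two in $[\Delta_e,2\Delta_e)$. As $\Delta_e\le pn$, the resulting box B is among those enumerated, and it contains a.

*The values of g on B.* Every $x\in B$ satisfies

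$$|x(S_e)-a(S_e)|\le3\Delta_e\le24\delta\ell p^5\cdot\frac{\kappa_e}{2\ell p^3}.$$

By (6), x is a convex combination of a and the points in (11), where the latter have total weight at most $24\delta\ell p^6=\varepsilon/(8p\ell)$. By (F2),

$$g(x)\le g(a)+\frac{\varepsilon}{8p\ell}\cdot4p\ell C=g(a)+\frac{\varepsilon C}2.$$

In particular, B is kept. If $g(a)\ge1$, then $C<2g(a)$, which gives (12). If $g(a)=0$, then $g(x)$ is an integer of size at most 1/2, so it is 0. □

## 3.0 An Approximation Scheme and an Extended Formulation for (P)

For $x\in\{0,\dots,n\}^W$, let $y(x)$ be the 0-1 vector with $y_{ik}=1$ exactly when $x_i=k$.

**Lemma 3.1** Let $B\subseteq\{0,\dots,n\}^W$ be a tree box. Then $\operatorname{Conv}\{y(x):x\in B\}$ has an extended formulation of size $O(p^3n^2)$. Any function $\sum_if_i(x_i)$ can be minimized over B with $O(p^3n^2)$ arithmetic operations.

**Proof:** The sets $S_e$ form a laminar family. So there is a binary tree with leaf set W in which each $S_e$ is the set of leaves below some node. Label each node with the sum of x over the leaves below it. Membership in B restricts each label to an interval within $[0,pn]$, and fixes the root label at σ. Each internal label is the sum of its two children's labels. Dynamic programming over the labels gives the algorithm.

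For the formulation, give each internal node a probability distribution on the permitted pairs of labels of its children. Require the distribution of the sum of this pair to equal the distribution of the node's own label. Let y be the distributions at the leaves. Every $x\in B$ gives a feasible point. Conversely, sampling labels from the root downwards expresses any feasible y as a convex combination of vectors $y(x)$ with $x\in B$. □

**Theorem 3.1** Let g be as in Section 2, and let $f_i:\{0,\dots,n\}\to\mathbb Q\cup\{\infty\}$ be arbitrary. In time $(p/\varepsilon)^{O(p)}$ times a polynomial in n, $\log G$ and the size of the tables, one can compute a list of points with the following property. For every $a\in\operatorname{dom}g$, some listed x satisfies

$$\sum_if_i(x_i)\le\sum_if_i(a_i)\qquad\text{and}\qquad g(x)\le(1+\varepsilon)g(a).$$

**Proof:** List one minimizer of $\sum_if_i$ from each box of Theorem 2.1. The box that satisfies (12) for a supplies the required x. □

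The integer points of an integral base polytope form the domain of an M-convex function that is zero on its domain [20]. Taking $\varepsilon=1$ gives an exact result.

**Corollary 3.1** Let an integral base polytope in $[0,n]^p$ be given by a membership oracle and one integer point. Any separable function, given by tables, can be minimized exactly over its integer points in time $p^{O(p)}$ times a polynomial in n and the size of the tables.

We return to (P). Call facility i *convex* if $f_i$ is finite exactly on an interval and has non-decreasing increments there.

**Theorem 3.2** Let $R\subseteq M$ contain all the non-convex facilities, and let $r=|R|\ge1$. For an assignment A, let $F(A)$ be the cardinality cost of the facilities in R, and let $E(A)$ be the rest of its cost. There is a deterministic algorithm that either reports correctly that no assignment has finite cost, or returns an assignment of cost at most

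$$\min_A\ \{F(A)+(1+\varepsilon)E(A)\}.$$

Its running time is $(r/\varepsilon)^{O(r)}$ times a polynomial in the input size.

**Proof:** Form a network in which each job supplies one unit. Join job j to facility i by an arc of unit cost $c_{ij}$, whenever this is finite. Join each $i\notin R$ to a new node o by an arc with convex cost $f_i$.

Put $W=R\cup\{o\}$, and let $g(x)$ be the least cost of an integer flow with inflows x at W. By (F4), g is M-convex if its domain is non-empty. Minimum cost flow computations evaluate g, and find a point of its domain if there is one.

The value $g(x)$ is the least $E(A)$ among assignments whose loads on R are given by x. Apply Theorem 3.1 with $f_o=0$. Compute an optimal flow for each listed point, and return the cheapest resulting assignment. □

Taking $R=M$, the list also handles a hard budget on the total cardinality cost. It contains an assignment that meets the budget and whose assignment cost is within 1+ε of the least possible under that budget.

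**Theorem 3.3** Fix the costs $c_{ij}$, with $m\ge2$. In time $(m/\varepsilon)^{O(m)}$ times a polynomial, one can construct an extended formulation of a polytope in variables $(y,\omega)$ with the following properties.

a) For every assignment with loads x and finite assignment cost E, the polytope contains a point $(y(x),\omega)$ with $\omega\le E$.

b) Every vertex has the form $(y(x),\omega)$, where some assignment with loads x has assignment cost at most $(1+\varepsilon)\omega$.

Hence minimizing $\omega+\sum_{i,k}f_i(k)y_{ik}$ is a relaxation of (P) with gap at most 1+ε, for every non-negative f.

**Proof:** Let $g(x)$ be the least assignment cost with loads x, and apply Theorem 2.1. To each box B attach the polytope of Lemma 3.1, with ω fixed at $\max_{x\in B}g(x)/(1+\varepsilon)$. Take the convex hull of these polytopes by Balas's construction [2]. Property a) follows from (12), and b) follows from the choice of ω. □

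## 4.0 Lower Bounds on Running Time and Formulation Size

### 4.1 A face that encodes linear systems

A *selection system* has variables $v_i$, each with a set $V_i\subseteq\{0,\dots,Q-1\}$ of permitted values. It also has tests, indexed by t, of the form

$$\sum_ib_{it}v_i\in A_t. \tag{13}$$

The $b_{it}$ are non-negative integers with $B_i=\sum_tb_{it}>0$, and the sets $A_t$ are arbitrary. In this section costs may be rational; clearing denominators makes them integral.

**Lemma 4.1** From a selection system one can construct a metric instance of (P), with one facility for each variable and each test, and with $n=Q\sum_{i,t}b_{it}$ jobs. There is a number $Z\le3n^3$ such that:

a) every assignment costs at least Z;

b) the assignments of cost Z correspond one-to-one to the solutions v, and test facility t then has load $\sum_ib_{it}(Q-v_i)$;

c) if there is no solution, every assignment costs at least $Z+1/n$.

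**Proof:** Put $Z_0=Qn$ and $D=Z_0+1$. For each pair $(i,t)$ with $b_{it}>0$, create $b_{it}Q$ jobs. The h-th of them costs $(2h-1)/b_{it}$ at facility i, 0 at facility t, and D elsewhere.

Facility i costs $B_i(Q^2-v^2)$ at load $B_iv$ with $v\in V_i$, and D at all other loads. Facility t costs 0 at load k if $Q\sum_ib_{it}-k\in A_t$, and D otherwise.

An assignment that incurs a penalty D costs at least $Z_0+1$. Consider one that incurs none. Let facility i have load $B_iv_i$, including $\alpha_{it}$ jobs of the pair $(i,t)$. These jobs cost at least $\alpha_{it}^2/b_{it}$, with equality exactly when they are the first $\alpha_{it}$ jobs of the pair. The total cost is therefore at least

$$\sum_i\Big(B_i(Q^2-v_i^2)+\sum_{t:\,b_{it}>0}\frac{\alpha_{it}^2}{b_{it}}\Big)=Z_0+\sum_{i,t:\,b_{it}>0}\frac{(\alpha_{it}-b_{it}v_i)^2}{b_{it}}.$$

The last sum is either 0 or at least $1/n$. If it is 0, then $\alpha_{it}=b_{it}v_i$ for all pairs, and the absence of penalties gives (13). Conversely, each solution defines exactly one assignment of cost $Z_0$.

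Finally, add D to every assignment cost. All these costs now lie in $[D,2D]$, so they extend to a metric. Put $Z=Z_0+nD\le3n^3$. □

### 4.2 Running time

We use the following consequence of the Exponential Time Hypothesis (ETH); see [4]. There is a constant $\xi>0$ such that 3-colourability of graphs with ν vertices and maximum degree four cannot be decided in time $O(2^{\xi\nu})$.

**Theorem 4.1** Assume ETH. There is a constant $\gamma>0$ such that, for every sufficiently large fixed m, no algorithm takes ε and a metric instance with m facilities and finds a (1+ε)-approximate solution in time $O((n/\varepsilon)^{\gamma m})$. This holds even when the costs have $O(\log n)$ bits. In particular, no exact algorithm runs in time $O(n^{\gamma m})$.

**Proof:** Put $s=\lfloor m/2\rfloor$. Take a graph of maximum degree four with $\nu\ge15s^4$ vertices.

*Grouping.* Assign the vertices independently and uniformly to s groups. Consider the group sizes and the numbers of edges between pairs of distinct groups. Since an edge meets at most six others, their variances sum to at most $\nu+7\cdot2\nu=15\nu$. The method of conditional expectations finds a partition in which each of these numbers is within $\sqrt{15\nu}\le\nu/s^2$ of its mean. Each group, together with its neighbours, then has at most $10\nu/s$ vertices. At most $5\nu/s^2$ edges join any two groups.

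For each group i, list the colourings of the group and its neighbours that are proper on all edges meeting the group. Each such colouring defines a row $(X_{i1},\dots,X_{is})$. Here $X_{ii}=0$, and $X_{ij}<3^{10\nu/s^2}$ encodes the colours on the ends of the edges between groups i and j. The same encoding is used for $(i,j)$ and $(j,i)$. The graph is 3-colourable exactly when one row can be chosen from each list so that the matrix X is symmetric.

*Checking symmetry with s tests.* Choose a prime $q>3^{10\nu/s^2}$ with $q=2^{O(\nu/s^2)}$. Note that $q>s$. Put $\beta=sq^2$ and $Q=\beta^{2s+1}$. Encode a row of group i as

$$v_i=\sum_{j=1}^sX_{ij}\beta^{i+j},$$

and let $V_i$ be the set of encodings of the listed rows. Write $[x]$ for the least positive residue of x modulo q. For $t=1,\dots,s$, put $b_{it}=[t^i]+Q[t^{-i}]$. Then

$$\sum_ib_{it}v_i=\sum_{d=2}^{2s}L_{td}\beta^d+Q\sum_{d=2}^{2s}R_{td}\beta^d,$$

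where

$$L_{td}=\sum_{i+j=d}[t^i]X_{ij},\qquad R_{td}=\sum_{i+j=d}[t^{-i}]X_{ij}.$$

Each $L_{td}$ and $R_{td}$ is less than β, so these numbers are digits of the sum in base β. Define $A_t$ by the conditions $L_{td}\equiv t^dR_{td}\pmod q$ for all d. Equivalently,

$$\sum_{i+j=d}(X_{ij}-X_{ji})\,t^i\equiv0\pmod q.$$

After division by t, the left side is a polynomial in t of degree less than s. It vanishes at $t=1,\dots,s$ exactly when all its coefficients vanish. Since the entries of X are less than q, all the tests hold exactly when X is symmetric.

*The instance.* Lemma 4.1 gives an instance with 2s facilities and $n=2^{O(\nu/s)}$ jobs, constructed in time $2^{O(\nu/s)}$. If m is odd, add a facility whose use is prohibitively expensive. For fixed m, the costs have $O(\log n)$ bits after denominators are cleared.

With $\varepsilon=1/(4n^4)$ we have $(1+\varepsilon)Z<Z+1/n$. So an algorithm as in the statement decides colourability in time $2^{O(\gamma\nu)}+2^{O(\nu/s)}$, with absolute constants in the exponents. For small γ and large s, this contradicts ETH. □

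**Remark 4.1** Theorem 3.2 needs the assignment costs to be independent of the cardinality. In Lemma 4.1, let a job of the pair $(i,t)$ be free at t. Let it be free at facility i under load $B_iv$ exactly when it is among the first $b_{it}v$ jobs of its pair. Make the permitted loads free, and charge 1 for everything else. The optimum is then 0 exactly when the system has a solution. So for costs $c_{ijk}$, the time bound $n^{\Omega(m)}$ under ETH applies to every finite approximation factor.

### 4.3 Extended formulations

The *size* of a linear formulation is its number of inequalities. The size of a semidefinite formulation is the order of its matrix. We use three published results.

- **(R1)** If a polytope has a semidefinite extended formulation of size K, so does each face. Any matrix obtained by evaluating affine functions, non-negative on a face, at points of that face has positive semidefinite rank at most $K+1$ [11].
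- **(R2)** There are constants $\gamma_1,\gamma_2>0$ such that, for all large s, there is an unsatisfiable system of at most $\gamma_1s$ parity equations, each on three of s Boolean variables, with the following property. Some linear functional on the polynomials of degree at most $\gamma_2s$ on the cube maps 1 to 1, is non-negative on squares within that degree, and maps the violation indicator of each equation to 0 [12, 22].
- **(R3)** Fix $\psi:\{0,1\}^s\to\mathbb R_{\ge0}$ with sum-of-squares degree $d+2$. Consider the matrix with entries $\psi(\zeta_{v_1},\dots,\zeta_{v_s})$, indexed by $\zeta\in\{0,1\}^Q$ and by positions $v_1<\dots<v_s$. Its positive semidefinite rank is $\Omega((Q/\log Q)^{d/4})$, with a constant depending on ψ [16].

**Theorem 4.2** The polytope $H_{m,n}$ has a linear extended formulation of size at most $(mn+1)(n+1)^{m-1}$. There is a constant $\gamma>0$ such that, for every sufficiently large m and all $n\ge n_0(m)$, every linear or semidefinite extended formulation of $H_{m,n}$ has size at least $n^{\gamma m}$.

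**Proof:** There are at most $(n+1)^{m-1}$ load vectors. Each determines a transportation polytope with at most mn inequalities. Balas's construction [2] gives the upper bound.

For the lower bound, take a system from (R2) with $s=\lfloor(m-1)/(\gamma_1+1)\rfloor$. Let ψ be the number of violated equations minus one. Then $\psi\ge0$, while the functional of (R2) maps ψ to −1. So the sum-of-squares degree of ψ is $\Omega(m)$. Discard any variable that occurs in no equation.

Form a selection system with a variable $v_i\in\{0,\dots,Q-1\}$ for each Boolean variable, and a test for each equation. The test gives coefficients $1,Q,Q^2$ to its three variables, and accepts every value. The instance of Lemma 4.1 has fewer than m facilities and at most $3\gamma_1sQ^3$ jobs. Choose $Q=\lfloor(n/(3\gamma_1s))^{1/3}\rfloor$.

Embed this instance in $H_{m,n}$ by keeping its jobs on its own facilities and fixing all remaining jobs at one spare facility. Its assignments of cost Z span a face, with one vertex for each v. At that vertex, the load of a test facility determines the three values $v_i$ in its test.

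Given $\zeta\in\{0,1\}^Q$, set Boolean variable i to $\zeta_{v_i}$. Whether equation t is violated is then a function of the load of facility t. On the vertices of the face, this is a linear function of the variables $y_{tk}$. So there is an affine function whose value at vertex v is $\psi(\zeta_{v_1},\zeta_{v_2},\dots)$, and it is non-negative on the face.

By (R1) and (R3), every semidefinite formulation has size at least $(Q/\log Q)^{\Omega(m)}$, up to a factor depending only on m. This is at least $n^{\gamma m}$ for large n. Linear formulations are a special case. □

## 5.0 Concluding Remarks

For a large fixed number m of facilities, an exact extended formulation of the cardinality polytope needs size $n^{\Theta(m)}$. Under ETH, exact optimization needs time of the same form. Allowing a factor 1+ε on the assignment costs removes m from the exponent of n, while the cardinality restrictions and their costs are treated exactly. Under ETH, the resulting exponent of 1/ε is optimal up to a constant factor.

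Three questions are not settled here. First, for constant ε, we do not know whether the factor $r^{O(r)}$ in Theorem 3.2 can be reduced to $2^{O(r)}$. Second, the formulation of Theorem 3.3 depends on the assignment costs, and we do not know whether one formulation of comparable size serves all of them. Third, our results do not improve the polynomial-time logarithmic factor for metric instances with many non-convex facilities.
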